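# A short proof that the regularized greedy algorithm for kernel reconstruction is finite

Claude

*Autonomous unpublished manuscript*

Schaback and Werner proved that their regularized greedy algorithm needs only a bounded number of learning steps and works on uniformly separated point sets, although it forgets inactive samples and may be fed infinitely many data in any order. This note derives their theorem from one classical projection inequality and the Cauchy–Schwarz inequality. No multipliers, kernel matrices or convergent subsequences are needed. The proof also bounds the number of steps explicitly by $\epsilon^{-2}\|f\|_K^2\sup_x K(x,x)$, where $f$ is the target function and $\epsilon$ is the gap between the two tolerances of the algorithm. Examples show that this bound cannot be improved in general.

**Keywords:** positive definite kernels, greedy algorithms, active sets, online learning, support vector regression.

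**Mathematics subject classifications (2020):** 41A29, 46E22, 65D15, 68Q32, 90C34.

## 1. Introduction

This note deals with the task of learning a function $f$ from its values on a possibly infinite set $X\subseteq\Omega\subset\mathbb R^d$, the goal being a function $s$ with

$$|s(x)-f(x)|\leqslant\eta\quad(x\in X).\tag{1}$$

The regularized greedy algorithm of Schaback and Werner [6] stores a finite set of samples and fits them, within the smaller tolerance $\eta-\epsilon$, by a function of minimal norm in a reproducing kernel Hilbert space. When a sample violating (1) turns up, the algorithm stores it, forgets all samples whose constraints are inactive, and fits again. Since forgotten samples can be violated later, it is not obvious that this ever ends. The main result of [6], theorem 9 there, says that it does, with a bound on the number of steps that is independent of the samples, and that the active sets stay uniformly separated.

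The proof in [6] is the only one of this theorem known to me. It gets strict growth of the norm from the Kuhn–Tucker conditions. It then uses separation to make the family of active sets compact, and shows by contradiction that the growth is uniform. This requires passing to the limit in point sets, coefficients and solutions of quadratic programs.

The proof below avoids these steps. A learning step changes the value at the new sample by more than $\epsilon$, so it moves the approximant by a definite distance in the Hilbert space. The squared norm grows at least by the square of that distance, and it cannot exceed the squared norm of $f$.

These ideas have a history. Counting updates by the growth of a minimal norm is the method of Li and Long [4] for maximum margin classification, which recovers the perceptron bound of Novikoff [5]. Summing squared increments is standard for outer approximation methods of Haugazeau type [2]. Dropping inactive constraints was analysed by Topkis [8] and by Blankenship and Falk [1]. For a close relative of the present algorithm, Schmid and Poursanidis [7, corollary 3.6] prove termination by a subsequence argument, assuming a compact set of candidates and nearly maximal violations. The contribution here is only to show that the counting method settles the whole theorem of [6] in a few lines. No result from these papers is assumed.

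## 2. Kernels

Let $K$ be a symmetric positive definite kernel. Its native space $\mathcal K$ is the Hilbert space of functions in which

$$u(x)=\big(u,K(\cdot,x)\big)_K\quad(u\in\mathcal K,\ x\in\Omega).\tag{2}$$

Put

$$\kappa^2:=\sup_{x\in\Omega}K(x,x),\qquad D(x,y):=\|K(\cdot,x)-K(\cdot,y)\|_K=\sqrt{K(x,x)-2K(x,y)+K(y,y)}.$$

If $\Omega$ is compact and $K$ is continuous, then $\kappa$ is finite, and $D$ is uniformly continuous on $\Omega\times\Omega$ and vanishes on the diagonal. The Cauchy–Schwarz inequality turns (2) into

$$|u(x)|\leqslant\kappa\|u\|_K,\qquad|u(x)-u(y)|\leqslant D(x,y)\|u\|_K.\tag{3}$$

## 3. Restricted problem

Fix $f\in\mathcal K$ and a tolerance $\tau\geqslant0$. As in [6], the *restricted problem* on a set $Z\subseteq\Omega$ is

$$\text{minimize }\|s\|_K\quad\text{subject to}\quad s\in\mathcal K,\quad|s(z)-f(z)|\leqslant\tau\quad(z\in Z).\tag{4}$$

The feasible set is closed and convex and contains $f$. So there is exactly one solution $s$, and $\|s\|_K\leqslant\|f\|_K$. Its *active set* is

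$$Y:=\{z\in Z:\ |s(z)-f(z)|=\tau\}.$$

For finite $Z$ it makes no difference whether one minimizes over $\mathcal K$ or over $\mathcal K_Z:=\operatorname{span}\{K(\cdot,z):z\in Z\}$. Indeed, the orthogonal projection onto $\mathcal K_Z$ does not increase norms, and by (2) it preserves values on $Z$.

## 4. Monotonicity result

The only tool needed is the usual inequality for the point of minimal norm in a convex set, together with the observation that inactive constraints play no part in it. The segment argument behind this observation is standard; see, e.g., [7, lemma 3.3].

**Lemma 1.** *Let $s$ solve the restricted problem on a finite set $Z$, with active set $Y$. Then every $v\in\mathcal K$ with $|v-f|\leqslant\tau$ on $Y$ satisfies*

$$\|v-s\|_K^2\leqslant\|v\|_K^2-\|s\|_K^2.$$

*Proof.* For all sufficiently small $t>0$ the function $s+t(v-s)$ is feasible for (4). On $Y$ this holds by convexity, and at the finitely many other points of $Z$ it holds because $s$ satisfies the constraints strictly. Hence $\|s+t(v-s)\|_K^2$ has a nonnegative derivative at $t=0$, that is,

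$$0\leqslant2(s,v-s)_K=\|v\|_K^2-\|s\|_K^2-\|v-s\|_K^2.\qquad\square$$

## 5. Iterative techniques

The following is algorithm 2 of [6].

**Algorithm 1.** Given are $f\in\mathcal K$, a sample set $X\subseteq\Omega$, a finite starting set $Z_0\subseteq X$ and numbers $\eta\geqslant\epsilon>0$. Put $\tau:=\eta-\epsilon$. For $k=0,1,\dots$ the *regularized greedy algorithm* does the following.

1. Compute the solution $s_k$ of the restricted problem on $Z_k$ with tolerance $\tau$, and its active set $Y_k$.
2. Stop if $|s_k-f|\leqslant\eta$ on $X$.
3. Otherwise accept any $x_k\in X$ with $|s_k(x_k)-f(x_k)|>\eta$ and put $Z_{k+1}:=Y_k\cup\{x_k\}$.

Each execution of step 3 is a *learning step*. Nothing is assumed about how $x_k$ is chosen. In online learning, the algorithm waits in step 3, possibly forever, until such a sample is presented.

The separation distance of a finite set $Y$ is

$$q(Y):=\tfrac12\min\{\|y-z\|_2:\ y,z\in Y,\ y\neq z\},$$

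with $q(Y):=\infty$ if $Y$ has fewer than two points. We can now state [6, theorem 9] with explicit constants.

**Theorem 1.** *Let $\Omega$ be compact and $K$ continuous. Choose $\delta>0$, depending only on $\Omega$, $K$, $\|f\|_K$ and $\epsilon$, such that*

$$D(x,y)\|f\|_K\leqslant\epsilon\quad\text{for all }x,y\in\Omega\text{ with }\|x-y\|_2<\delta.\tag{5}$$

*Then, for any $X$, any $Z_0$ and any choice of the samples $x_k$:*

1. *The algorithm performs at most $\kappa^2\|f\|_K^2/\epsilon^2$ learning steps.*
2. *All sets it generates satisfy $q(Y_k)\geqslant q(Z_k)\geqslant\min\{q(Z_0),\delta/2\}>0$.*

*Proof.* Put $\rho_k:=|s_k(x_k)-f(x_k)|-\tau$, so that $\rho_k>\epsilon$. We have $|s_{k+1}-f|\leqslant\tau$ both at $x_k$ and on $Y_k$. The triangle inequality, (3) and lemma 1 with $v=s_{k+1}$ therefore give

$$\rho_k^2\leqslant|s_{k+1}(x_k)-s_k(x_k)|^2\leqslant\kappa^2\|s_{k+1}-s_k\|_K^2\leqslant\kappa^2\big(\|s_{k+1}\|_K^2-\|s_k\|_K^2\big).\tag{6}$$

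Summing over the first $n$ learning steps yields

$$n\epsilon^2\leqslant\sum_{k=0}^{n-1}\rho_k^2\leqslant\kappa^2\|s_n\|_K^2\leqslant\kappa^2\|f\|_K^2,\tag{7}$$

which is the first assertion.

The residual $r:=f-s_k$ satisfies $\|r\|_K\leqslant\|f\|_K$, by lemma 1 with $v=f$. For $y\in Y_k$ we have $|r(y)|=\eta-\epsilon$, while $|r(x_k)|>\eta$. Hence (3) gives

$$\epsilon<|r(x_k)-r(y)|\leqslant D(x_k,y)\|f\|_K,$$

and (5) forces $\|x_k-y\|_2\geqslant\delta$. Since $Y_k\subseteq Z_k$, we get $q(Z_{k+1})\geqslant\min\{q(Z_k),\delta/2\}$, and the second assertion follows by induction. $\square$

The second half of this proof is the equicontinuity argument of [6], but the first half no longer depends on it. In particular, the bound on the number of steps holds on any set $\Omega$ with $\kappa<\infty$, without compactness or continuity.

The case $\epsilon=\eta$ of exact interpolation [6, corollary 1] is included, because $\tau=0$ was allowed throughout. In that case lemma 1 is the theorem of Pythagoras, and (6) is the familiar one-step estimate for greedy projection methods; see, e.g., [3, section 2]. There one has $Y_0=Z_0$, so the term $q(Z_0)$, which is left implicit in [6], cannot be omitted in general. It disappears if the algorithm starts with at most one point.

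Setting $\epsilon=0$ gives the unregularized greedy algorithm of [6]. After their theorem 8, Schaback and Werner remark that substantial progress of this algorithm appears hard to establish without assumptions on the samples. Since (6) and (7) did not use $\epsilon>0$, they give such a statement at no extra cost, along with theorems 7 and 8 of [6].

**Corollary 1.** *Let $\kappa<\infty$, and run algorithm 1 with $\eta>0$ and $\epsilon=0$. Then the norms $\|s_k\|_K$ increase strictly, are bounded by $\|f\|_K$, and*

$$\sum_k\big(|s_k(x_k)-f(x_k)|-\eta\big)^2\leqslant\kappa^2\|f\|_K^2.$$

*Thus for each $\gamma>0$ at most $\kappa^2\|f\|_K^2/\gamma^2$ learning steps are caused by errors of size $\eta+\gamma$ or more. If $X$ is finite, the algorithm stops with the solution of the restricted problem on $X$.*

*Proof.* Since $\rho_k>0$, all claims but the last follow from (6) and (7). As $Z_k$ determines $s_k$ and the norms increase strictly, no set $Z_k$ is repeated. So the algorithm stops if $X$ is finite. The final $s_k$ is feasible on $X$ and optimal on $Z_k\subseteq X$, hence optimal on $X$. $\square$

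## 6. Examples

The examples are not needed for the proof. They concern the quality of the step bound over the class of all kernels.

**Example 1.** Take $\Omega=X=\{1,\dots,N\}$, with $K(i,j)=1$ for $i=j$ and $K(i,j)=0$ otherwise. Let $\eta=\epsilon$ and $Z_0=\emptyset$, and let $f$ have the constant value $c>\epsilon$. Then $s_k$ equals $c$ on $Z_k$ and vanishes elsewhere, so there are exactly $N$ learning steps. The bound of theorem 1 is $Nc^2/\epsilon^2$, which tends to $N$ as $c$ decreases to $\epsilon$. Its constant factor is therefore optimal.

**Example 2.** The order $\epsilon^{-2}$ is also attained when $\eta$ stays fixed. Let $0<\epsilon\leqslant\eta\leqslant1$, take an integer $N$ with $1\leqslant N<\epsilon^{-2}$, and put $c:=N^{-1/2}\in(\epsilon,1]$. With an orthonormal basis $e_0,\dots,e_N$ of $\mathbb R^{N+1}$ define

$$w_k:=e_0+c(e_1+\dots+e_k)\quad(0\leqslant k\leqslant N),\qquad a_0:=e_0,\qquad a_j:=w_{j-1}+e_j\quad(1\leqslant j\leqslant N).$$

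The $a_j$ form a basis, so $K(i,j):=a_i^{\mathrm T}a_j$ is positive definite on $\Omega=X=\{0,\dots,N\}$. Its native space is $\mathbb R^{N+1}$, where a vector $v$ is read as the function $j\mapsto v^{\mathrm T}a_j$. For $f:=w_N+\tau e_0$ we have $\kappa^2\leqslant3$, $\|f\|_K^2\leqslant5$ and

$$(f-w_k)^{\mathrm T}a_j=\tau\quad(j\leqslant k),\qquad(f-w_k)^{\mathrm T}a_{k+1}=\tau+c>\eta\quad(k<N).\tag{8}$$

From $w_0=a_0$ and $w_j=(1-c)w_{j-1}+ca_j$ we see that $w_k$ is a nonnegative combination of $a_0,\dots,a_k$. By (8), any $v$ that is feasible on $\{0,\dots,k\}$ satisfies $(v-w_k)^{\mathrm T}a_j\geqslant0$ for $j\leqslant k$. Hence $(v-w_k)^{\mathrm T}w_k\geqslant0$, and so $\|v\|_K\geqslant\|w_k\|_K$. Thus $w_k$ solves the restricted problem on $\{0,\dots,k\}$, with all points active. Starting from $Z_0=\{0\}$ and choosing $x_k=k+1$, the algorithm performs $N$ learning steps, while theorem 1 allows at most $15\epsilon^{-2}$.
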